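\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.2cm,right=3.2cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\id}{id}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the acceleration of iterated double smoothing and the resolvent
complexity of maximal monotone flows in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
The doubly regularized Fenchel dual of a convex optimization problem is a
resolvent equation for its primal-dual operator. Iterating the regularization
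gives the implicit Euler scheme for the flow of this operator, whose worst-case
error after $n$ steps is the Crandall--Liggett rate $n^{-1/2}$. We show that
this rate can be accelerated for every maximal monotone operator on a Hilbert
space and every initial point in its domain. An algebraically stable
Runge--Kutta method that satisfies the usual coercivity condition, and whose
stability function has order $q$, converges with order $q/(q+1)$. This is the
sharp order for linear operators. With a growing number of stages, $N$
resolvent evaluations give the error $O(N^{-1}\ln^4N)$. In sufficiently high
dimension, no deterministic or randomized algorithm using $N$ resolvent
evaluations has a worst-case error of smaller order than $N^{-1}$, even for
subdifferentials.

\section{Introduction}\label{sec:intro}

We study how accurately one can follow the trajectory that arises when double
smoothing is applied repeatedly to the problem
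\[
(P)\qquad \inf_{x\in X}\{f(x)+g(Ax)\}.
\]
Here $X$ and $Y$ are real Hilbert spaces, $f$ and $g$ are proper, convex and
lower semicontinuous, and $A:X\to Y$ is linear and continuous. The technique
goes back to Devolder, Glineur and Nesterov \cite{DGN}. It regularizes the
Fenchel dual by one quadratic term in the primal variable and one in the dual
variable. Bo\c t and Hendrich \cite{BH} asked how far it can be accelerated
for $(P)$, and obtained better rates from strong convexity and smoothness of
the data. For the computation of a solution, much has since become known: see
\cite{OX} for lower bounds, \cite{LOZ} for the removal of logarithmic factors
caused by regularization, and \cite{PR} for the optimal use of resolvents.

We ask the same question for the whole trajectory. The doubly regularized
problem is a resolvent equation for the primal-dual operator $M$ of $(P)$.
Moving the centers of the two quadratic terms to the last solution yields the
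proximal method of multipliers \cite{Ro}, which is the implicit Euler scheme for
\[
(E)\qquad u'(t)+Mu(t)\ni0,\qquad u(0)=u_0 .
\]
The trajectory matters when a flow is stopped early in order to regularize an
inverse problem \cite{BGOX}, when it serves as a template for algorithms
\cite{ABN}, and when $(E)$ is itself the model, as in problems with friction or
unilateral constraints. We therefore allow $M$ to be any maximal monotone
operator on a Hilbert space. We assume only that $Mu_0$ contains an element
$v_0$, and measure errors on $[0,T]$ in the unit $T\|v_0\|$.

Crandall and Liggett \cite{CL} proved that $n$ implicit Euler steps have error
$O(n^{-1/2})$. This is sharp for the scheme, while for subdifferentials its
error is $O(n^{-1})$ (see \cite{Ru,NSV}). For \emph{linear} $M$, a rational
approximation of order $q$ that is bounded by one on the left half-plane has
error $O(n^{-q/(q+1)})$. This belongs to the theory of Brenner and Thom\'ee
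\cite{BT} and follows in Hilbert spaces from von Neumann's inequality; see
\cite{ER} for approximations of growing order. For nonlinear $M$, the error
bounds for algebraically stable Runge--Kutta methods \cite{FSU,Ha,HW} involve
higher time derivatives of $u$, whereas solutions of $(E)$ are in general only
Lipschitz continuous. Without such regularity, Hansen and Ostermann \cite{HO}
proved convergence of diagonally implicit methods. We are not aware of any
scheme for which an order above $1/2$ has been established for all maximal
monotone operators.

Our first aim is to show that nonlinearity costs nothing in this respect. Every
algebraically stable Runge--Kutta method that satisfies the usual coercivity
condition, and whose stability function has order $q$, has error
$O(n^{-q/(q+1)})$, with a constant that depends on the method alone
(Theorem~\ref{thm:rk}). For instance, reflecting the center in the solution of
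the regularized problem, instead of moving it there, raises the order from
$1/2$ to $2/3$. Our second aim is to find the best exponent among all
algorithms that access $M$ through resolvents. We prove that $N$ evaluations
suffice for the error $O(N^{-1}\ln^4N)$ (Theorem~\ref{thm:alg}), and that in a
dimension polynomial in $N$ an error of order $N^{-1}$ is unavoidable, even for
subdifferentials and randomized algorithms (Theorem~\ref{thm:lower}). For the
primal-dual flow of $(P)$, the accuracy $\epsilon T\|v_0\|$ is reached with
\[
O\Big(\frac1\epsilon\ln^4\frac1\epsilon+\|A\|T\ln^2\frac1\epsilon\Big)
\]
proximal evaluations and applications of $A$ and $A^*$. These results concern
trajectories, in exact arithmetic. They do not lower the known complexity of
finding a minimizer of $(P)$.

The upper bounds rest on smoothing the exact solution in time, which is done
only in the analysis. Comparing a discrete solution with $u(t)$ for all $t$,
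and averaging against a nonnegative weight, is the doubling of variables used
by Kuznetsov \cite{Ku} and, for accretive operators, by Nochetto and Savar\'e
\cite{NS}. We let the weight evolve by the Runge--Kutta method itself, applied
to the transport equation. Unconditional preservation of positivity restricts a
method to order one \cite{BC}. However, we need only one density to stay
positive, and a suitable entire density does so for long enough.

Section~\ref{sec:prelim} collects the background on flows, duality and
Runge--Kutta methods. In Section~\ref{sec:smooth} we construct the weights and
prove a general comparison estimate. Section~\ref{sec:rates} derives the rates
of convergence, the algorithm and the lower bound. Two examples follow in
Section~\ref{sec:examples}.

\section{Preliminaries on monotone flows and Fenchel duality}\label{sec:prelim}

Let $\h$ be a real Hilbert space. The \emph{resolvent} of a maximal monotone
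operator $M:\h\rightrightarrows\h$ with parameter $\lambda>0$ is
$J_{\lambda M}=(\id+\lambda M)^{-1}$. The \emph{indicator function} of a set $K$
is denoted by $\iota_K$. The letter $C$ stands for positive constants that may
change from line to line and are absolute unless stated otherwise.

Our \emph{standing assumptions} are that $M$ is maximal monotone,
$u_0\in\dom M$, $v_0\in Mu_0$ and $T>0$. For an integer $n\ge1$ we put
$\tau=T/n$. By \cite[Th\'eor\`eme 3.1]{Br}, problem $(E)$ has a unique
Lipschitz solution $u:[0,\infty)\to\h$, and
\begin{equation}\label{eq:flow}
-u'(t)\in Mu(t),\qquad \|u'(t)\|\le\|v_0\|\qquad\text{for almost every }t>0 .
\end{equation}
None of the algorithms below uses $v_0$.

The Fenchel dual of $(P)$ amounts to minimizing $f^*(A^*p)+\tilde g(p)$, where
$\tilde g(p)=g^*(-p)$. The \emph{primal-dual operator} on $\h=X\times Y$ is
\begin{equation}\label{eq:pd}
M=M_0+B,\qquad M_0(x,p)=\partial f(x)\times\partial\tilde g(p),\qquad
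B(x,p)=(-A^*p,Ax).
\end{equation}
It is maximal monotone, and $B$ is monotone and $\|A\|$-Lipschitz \cite{BAC}.
Double smoothing with center $(\bar x,\bar p)$ and parameters $\rho,\kappa>0$
replaces the dual objective by
\[
p\mapsto\sup_{x\in X}\Big\{\ip{A^*p}{x}-f(x)-\frac\rho2\|x-\bar x\|^2\Big\}
+\tilde g(p)+\frac\kappa2\|p-\bar p\|^2 .
\]
In \cite{BH} the center is the origin. If $p$ is the minimizer and $x$ attains
the supremum, then $\rho(\bar x-x)\in\partial f(x)-A^*p$ and
$\kappa(\bar p-p)\in\partial\tilde g(p)+Ax$. For $\rho=\kappa=1/\tau$ this says
that $(x,p)=J_{\tau M}(\bar x,\bar p)$. Unequal parameters correspond to a
rescaling of the norm of $Y$.

A \emph{Runge--Kutta method} with $s$ stages is given by $a\in\R^{s\times s}$
and $b\in\R^s$. It computes $u_{k+1}=R(u_k)$, where $R(y)$ is defined by
\begin{equation}\label{eq:rk}
U_i=y-\tau\sum_ja_{ij}V_j,\quad V_i\in MU_i\quad(1\le i\le s),\qquad
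R(y)=y-\tau\sum_jb_jV_j .
\end{equation}
We call the method \emph{admissible} if it has the following two standard
properties \cite[Sections IV.12 and IV.14]{HW}.
\begin{itemize}
\item[(A1)] \emph{Algebraic stability.} We have $b_i\ge0$ and $\sum_ib_i=1$,
and the matrix $m$ with entries $m_{ij}=b_ia_{ij}+b_ja_{ji}-b_ib_j$ is positive
semidefinite.
\item[(A2)] \emph{Coercivity.} The matrix $a$ is invertible, and there are
$d_1,\dots,d_s,\alpha>0$ with
$\sum_id_i(a^{-1}Z)_iZ_i\ge\alpha\sum_id_iZ_i^2$ for all $Z\in\R^s$.
\end{itemize}
For $Z\in\h^s$ we write $m(Z)=\sum_{i,j}m_{ij}\ip{Z_i}{Z_j}\ge0$ and
$\|Z\|_b^2=\sum_ib_i\|Z_i\|^2$. The norm $\|\cdot\|_d$ and its inner product
are defined likewise, and $y\one=(y,\dots,y)$. Operators on $\h$ act on $\h^s$
componentwise. We fix a real factorization $m=Q^\top Q$ and set
\[
\varphi(z)=(\id-za)^{-1}\one,\qquad r(z)=1+z\,b^\top\varphi(z),\qquad
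\psi(z)=Q\varphi(z).
\]
The \emph{order} of the \emph{stability function} $r$ is the largest integer
$q\ge1$ with $r(z)=e^z+O(z^{q+1})$ as $z\to0$.

Expanding the square gives the classical identity behind (A1). If
$Z_i=y-\tau\sum_ja_{ij}V_j$ and $y^+=y-\tau\sum_jb_jV_j$ for arbitrary
$y,V_1,\dots,V_s\in\h$, then
\begin{equation}\label{eq:energy}
\|y^+\|^2=\|y\|^2-2\tau\sum_ib_i\ip{V_i}{Z_i}-\tau^2m(V).
\end{equation}

\begin{proposition}\label{prop:basic}
For an admissible method, the map $R:\h\to\h$ is well defined and nonexpansive.
There is a constant $\Gamma$, depending only on the method, such that the stages
in \eqref{eq:rk} satisfy
\begin{equation}\label{eq:stage}
\|U-u_0\one\|_b\le\Gamma\big(\|y-u_0\|+\tau\|v_0\|\big)\qquad\forall y\in\h .
\end{equation}
For any such $\Gamma$ we have $\|u_k-u_0\|\le\sqrt{2\Gamma}\,k\tau\|v_0\|$ for
all $k\ge0$.
\end{proposition}

\begin{proof}
The stage equations read $0\in a^{-1}(U-y\one)+\tau MU$. By (A2), the operator
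on the right is maximal monotone and strongly monotone on
$(\h^s,\|\cdot\|_d)$. Thus $U$ exists and is unique, and
$\tau V=-a^{-1}(U-y\one)$. Applying \eqref{eq:energy} to the difference of two
steps shows that $R$ is nonexpansive. Monotonicity gives
\begin{equation}\label{eq:mono0}
\ip{V_i}{U_i-u_0}\ge-\|v_0\|\,\|U_i-u_0\| .
\end{equation}
Pair the equation $a^{-1}(U-u_0\one)=a^{-1}\big((y-u_0)\one\big)-\tau V$ with
$U-u_0\one$. This yields
$\alpha\|U-u_0\one\|_d\le\|a^{-1}\one\|_d\|y-u_0\|+\tau\|\one\|_d\|v_0\|$, and
hence \eqref{eq:stage}. For $y=u_0$, relations
\eqref{eq:energy}--\eqref{eq:mono0} give
$\|u_1-u_0\|^2\le2\Gamma\tau^2\|v_0\|^2$. Finally,
$\|u_{k+1}-u_k\|\le\|u_1-u_0\|$ for all $k$.
\end{proof}

\section{The smoothing approach}\label{sec:smooth}

\subsection{The smoothing kernel}

We need a density that dominates all of its derivatives with one constant.

\begin{proposition}\label{prop:kernel}
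There are a constant $C_0\ge1$ and an entire function $\omega$, positive on
$\R$ and with $\int_\R\omega=1$, such that
\[
\omega(t)\le C_0(1+|t|)^{-4},\qquad|\omega^{(j)}(t)|\le C_0\,\omega(t)
\qquad\forall t\in\R,\ \forall j\ge0 .
\]
\end{proposition}

\begin{proof}
The function $G(z)=\big((z-\sin z)/z^3\big)^2$ is entire. It is positive on
$\R$, and $t^4G(t)\to1$ as $|t|\to\infty$. Thus $(1+|t|)^{-4}\le CG(t)$ on
$\R$. Moreover, $|G(z)|\le Ce^{2|\operatorname{Im}z|}(1+|z|)^{-4}$ on
$\mathbb C$. Since $1+|t|\le(1+|t+z|)(1+|z|)$, we obtain
\[
|G(t+z)|\le Ce^{2|z|}(1+|z|)^4G(t)\le Ce^{3|z|}G(t)
\qquad\forall t\in\R,\ \forall z\in\mathbb C .
\]
Cauchy's estimate on the circle $|z|=j\ge1$ gives
$|G^{(j)}(t)|\le Cj!\,j^{-j}e^{3j}G(t)\le Ce^{3j}G(t)$. We take for $\omega$
the multiple of $t\mapsto G(e^{-3}t)$ that has integral one.
\end{proof}

\subsection{Transporting the kernel}

Put $\gamma=1/(12C_0)$ and $\varrho(z)=r(z)e^{-z}$, and write
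$|\chi|_\delta=\max_{|z|\le2\delta}|\chi(z)|$. We say that $\delta\in(0,1]$ is
\emph{feasible} for the method and for $n$ if $\id-za$ is invertible for
$|z|\le2\delta$ and
\begin{equation}\label{eq:feasible}
\max_i|\varphi_i-1|_\delta\le\gamma,\qquad n\,|\varrho-1|_\delta\le\gamma,
\qquad n\delta^2\sum_l|\psi_l|_\delta^2\le1 .
\end{equation}
These conditions do not involve $M$. Fix a feasible $\delta$, and put
\[
h=\tau/\delta,\qquad w(t)=h^{-1}\omega(t/h).
\]

Let $\chi(z)=\sum_j\chi_jz^j$ have real coefficients and be holomorphic in a
neighborhood of the disc $|z|\le2\delta$. We define
\[
[\chi](t)=\sum_{j\ge0}\chi_j(-\tau)^jw^{(j)}(t)\qquad(t\in\R).
\]
We have $|\chi_j|\le|\chi|_\delta(2\delta)^{-j}$ and
$\tau^j|w^{(j)}|\le C_0\delta^jw$. Hence the series converges absolutely and
uniformly, and
\begin{equation}\label{eq:calc1}
|[\chi](t)|\le2C_0|\chi|_\delta\,w(t).
\end{equation}
Termwise differentiation, Taylor's formula for the entire functions $w^{(j)}$,
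and termwise integration give, respectively,
\begin{equation}\label{eq:calc2}
[z\chi]=-\tau[\chi]',\qquad[e^z\chi](t)=[\chi](t-\tau),\qquad
\int_\R[\chi]=\chi(0).
\end{equation}
Our weights are
\[
w_k=[r^k],\qquad W_{k,i}=[\varphi_ir^k]\qquad(0\le k\le n,\ 1\le i\le s).
\]

\begin{proposition}\label{prop:weights}
The weights have integral one and satisfy
\begin{equation}\label{eq:transport}
W_{k,i}=w_k-\tau\sum_ja_{ij}W_{k,j}',\qquad
w_{k+1}=w_k-\tau\sum_jb_jW_{k,j}' .
\end{equation}
Both $w_k(t)$ and $W_{k,i}(t)$ lie between $\frac12w(t-k\tau)$ and
$\frac32w(t-k\tau)$ for all $t\in\R$.
\end{proposition}

\begin{proof}
The integrals equal $\varphi_i(0)=r(0)=1$. To obtain \eqref{eq:transport},
multiply $\varphi_i=1+z\sum_ja_{ij}\varphi_j$ and $r=1+z\sum_jb_j\varphi_j$ by
$r^k$ and use \eqref{eq:calc2}. Again by \eqref{eq:calc2}, we have
$W_{k,i}(t)=[\varphi_i\varrho^k](t-k\tau)$. For $k\le n$, condition
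\eqref{eq:feasible} gives
\[
|\varphi_i\varrho^k-1|_\delta\le(1+\gamma)e^\gamma-1\le3\gamma .
\]
So \eqref{eq:calc1} yields
$|[\varphi_i\varrho^k]-w|\le6C_0\gamma w=w/2$. The same argument applies to
$w_k$.
\end{proof}

\subsection{The comparison estimate}

\begin{theorem}\label{thm:compare}
Let the method be admissible, let $\Gamma$ satisfy \eqref{eq:stage}, and let
$\delta$ be feasible for $n$. Under the standing assumptions,
\[
\max_{0\le k\le n}\|u_k-u(k\tau)\|\le C_\Gamma\,\frac\tau\delta\,\|v_0\|,
\]
where $C_\Gamma$ depends only on $\Gamma$.
\end{theorem}

\begin{proof}
Extend $u$ by $u(t)=u_0$ for $t<0$, so that it is $\|v_0\|$-Lipschitz on $\R$.
Integrals are taken over $\R$ unless limits are shown. By \eqref{eq:calc1} and
\eqref{eq:calc2}, the weights and their derivatives are $O(|t|^{-4})$. This
justifies all integrals and integrations by parts below. We estimate
\[
E_k=\int w_k(t)\,\|u_k-u(t)\|^2\,dt .
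\]

\emph{Step 1: an identity.} Fix $k<n$. Let $U_i,V_i$ be the stages of the step
from $u_k$, write $W_i=W_{k,i}$, and put
\[
\bar u_k=\int w_ku,\qquad\bar U_i=\int W_iu,\qquad
\bar V_i=-\int W_iu'=\int W_i'u .
\]
By \eqref{eq:transport}, these averages satisfy the linear relations of the
method exactly:
\[
\bar U_i=\bar u_k-\tau\sum_ja_{ij}\bar V_j,\qquad
\bar u_{k+1}=\bar u_k-\tau\sum_jb_j\bar V_j .
\]
Since $\int w_k=1$, we have
$E_k=\|u_k-\bar u_k\|^2-\|\bar u_k\|^2+\int w_k\|u\|^2$. We apply
\eqref{eq:energy} to the first two terms and \eqref{eq:transport} to the third:
\begin{align*}
\|u_{k+1}-\bar u_{k+1}\|^2-\|u_k-\bar u_k\|^2
&=-2\tau\sum_ib_i\ip{V_i-\bar V_i}{U_i-\bar U_i}-\tau^2m(V-\bar V),\\
-\|\bar u_{k+1}\|^2+\|\bar u_k\|^2
&=2\tau\sum_ib_i\ip{\bar V_i}{\bar U_i}+\tau^2m(\bar V),\\
\int(w_{k+1}-w_k)\|u\|^2&=2\tau\sum_ib_i\int W_i\ip{u'}{u}.
\end{align*}
Since $\int W_i=1$, we also have
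\[
\int W_i\ip{V_i+u'}{U_i-u}
=\ip{V_i-\bar V_i}{U_i-\bar U_i}-\ip{\bar V_i}{\bar U_i}-\int W_i\ip{u'}{u}.
\]
Adding up, we arrive at
\begin{equation}\label{eq:identity}
E_{k+1}-E_k=-2\tau\sum_ib_i\int W_i\ip{V_i+u'}{U_i-u}
-\tau^2m(V-\bar V)+\tau^2m(\bar V).
\end{equation}

\emph{Step 2: the integral term.} For almost every $t>0$, monotonicity and
\eqref{eq:flow} give $\ip{V_i+u'(t)}{U_i-u(t)}\ge0$. Moreover, $W_i>0$ by
Proposition~\ref{prop:weights}. Thus only negative times can increase $E_k$.
For $t<0$ we use \eqref{eq:mono0}, together with
\[
\int_{-\infty}^0W_i\le\frac32\int_{-\infty}^{-k\delta}\omega
\le C(1+k\delta)^{-3}.
\]
Proposition~\ref{prop:basic} gives
$\sum_ib_i\|U_i-u_0\|\le C_\Gamma(k+1)\tau\|v_0\|$. So the first term on the
right of \eqref{eq:identity} is at most
$C_\Gamma\tau^2\|v_0\|^2(k+1)(1+k\delta)^{-3}$. As $\delta\le1$,
\[
\sum_{k\ge0}\frac{k+1}{(1+k\delta)^3}
\le\frac1\delta\sum_{k\ge0}\frac1{(1+k\delta)^2}\le\frac2{\delta^2}.
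\]
The sum of these terms over $k$ is therefore at most $C_\Gamma h^2\|v_0\|^2$.

\emph{Step 3: the quadratic terms.} We discard $-\tau^2m(V-\bar V)\le0$. By
\eqref{eq:calc1}, \eqref{eq:calc2} and $|\varrho^k|_\delta\le e^\gamma$,
\[
m(\bar V)=\sum_l\Big\|\int[\psi_l\varrho^k](t-k\tau)\,u'(t)\,dt\Big\|^2
\le9C_0^2\|v_0\|^2\sum_l|\psi_l|_\delta^2 .
\]
By the last condition in \eqref{eq:feasible}, the sum of $\tau^2m(\bar V)$ over
$k<n$ is at most $9C_0^2h^2\|v_0\|^2$.

\emph{Step 4: conclusion.} The kernel $\omega$ has a finite second moment.
Hence
\[
\int w(t-k\tau)\,\|u(t)-u(k\tau)\|^2\,dt\le Ch^2\|v_0\|^2\qquad\forall k\ge0 .
\]
For $k=0$ this bounds $E_0$. Summing \eqref{eq:identity} now gives
$E_k\le C_\Gamma h^2\|v_0\|^2$ for all $k\le n$. Finally,
$w(\cdot-k\tau)\le2w_k$, so that
$\|u_k-u(k\tau)\|^2\le4E_k+Ch^2\|v_0\|^2$.
\end{proof}

\section{Rates of convergence and complexity}\label{sec:rates}

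\subsection{Convergence of a fixed method}

\begin{theorem}\label{thm:rk}
Consider an admissible method whose stability function has order $q$. There is
a constant $C$, depending only on the method, such that under the standing
assumptions
\[
\max_{0\le k\le n}\|u_k-u(k\tau)\|\le C\,T\,n^{-q/(q+1)}\|v_0\|
\qquad\forall n\ge1 .
\]
For no admissible method can the exponent be improved uniformly in $M$, even
among linear operators on $\R^2$.
\end{theorem}

\begin{proof}
Near $z=0$ we have $\varphi_i(z)-1=O(z)$ and $\varrho(z)-1=O(z^{q+1})$. Apply
\eqref{eq:energy} in $\mathbb C\cong\R^2$ with $y=1$, $Z=\varphi(i\xi)$ and
$\tau V=-i\xi Z$, where $\xi$ is real and small. This gives
\[
\xi^2\sum_l|\psi_l(i\xi)|^2=1-|r(i\xi)|^2=O(|\xi|^{q+1}).
\]
Thus each holomorphic function $\psi_l$ vanishes at the origin to order at
least $(q-1)/2$, and $\sum_l|\psi_l|_\delta^2=O(\delta^{q-1})$. It follows that
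$\delta=c\,n^{-1/(q+1)}$ is feasible for every $n$, if $c>0$ is small enough in
terms of the method. Theorem~\ref{thm:compare} gives the estimate.

For sharpness, write $\varrho(z)=\exp(c_1z^{q+1}+O(z^{q+2}))$ with $c_1\ne0$.
Let $M$ be multiplication by $i\nu$ on $\mathbb C$, where
$\tau\nu=(|c_1|n)^{-1/(q+1)}$, and let $u_0=1/\nu$. Then $\|v_0\|=1$ and
\[
\|u_n-u(T)\|=\frac{|\varrho(-i\tau\nu)^n-1|}{\nu}
=\big(|e^\zeta-1|+o(1)\big)\,|c_1|^{1/(q+1)}\,T\,n^{-q/(q+1)},
\]
where $\zeta=(-i)^{q+1}c_1/|c_1|$. Since $|\zeta|=1$, we have $e^\zeta\ne1$.
\end{proof}

\begin{remark}\label{rem:methods}
The implicit Euler scheme has $a=b=1$ and $q=1$, so we recover the
Crandall--Liggett rate. The implicit midpoint rule
\begin{equation}\label{eq:midpoint}
u_{k+1}=2J_{\frac\tau2M}(u_k)-u_k
\end{equation}
has $a=1/2$, $b=1$ and $q=2$. It converges with order $2/3$ at the same cost.
The classical diagonally implicit method
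\[
a=\begin{pmatrix}\mu&0\\1-2\mu&\mu\end{pmatrix},\qquad
b=\Big(\frac12,\frac12\Big),\qquad\mu=\frac{3+\sqrt3}6,
\]
is admissible with $d=(1,1)$ and has $q=3$. It converges with order $3/4$ and
uses two resolvents per step.
\end{remark}

\begin{remark}
Both $R$ and the flow are nonexpansive. For an initial point $u_0$ in the
closure of $\dom M$, the error is therefore at most
$2\|u_0-y\|+CTn^{-q/(q+1)}\|v\|$ for every $y\in\dom M$ and $v\in My$.
\end{remark}

\subsection{Improved rates with a growing number of stages}

Let $L_0,L_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. The
\emph{Gauss method} with $s$ stages uses the zeros $c_1,\dots,c_s$ of $L_s$ and
the weights $b_i>0$ of Gaussian quadrature. For $Z\in\h^s$, let $P_Z$ be the
polynomial of degree less than $s$ with $P_Z(c_i)=Z_i$. The matrix $a$ is given
by $(aZ)_i=\int_0^{c_i}P_Z$. It is classical that $m=0$ and $q=2s$
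\cite[Sections IV.5 and IV.12]{HW}. We need bounds that are explicit in $s$.
Their proof is a variant of the coercivity arguments in
\cite[Section IV.14]{HW}.

\begin{proposition}\label{prop:gauss}
The Gauss method is admissible, with $d_i=(2-c_i)b_i$ and $\alpha=1/4$. It
satisfies \eqref{eq:stage} with $\Gamma=4$, and for all $Z\in\h^s$
\[
\max_i\|(aZ)_i\|\le\max_i\|Z_i\|,\qquad\|a^{-1}Z\|_b\le3s^2\|Z\|_b .
\]
\end{proposition}

\begin{proof}
Gaussian quadrature is exact up to degree $2s-1$. Thus
$\|Z\|_b^2=\int_0^1\|P_Z\|^2$, and the first inequality follows from
$\|(aZ)_i\|\le\|Z\|_b$. The matrix $a$ is invertible, with
$(a^{-1}Z)_i=P'(c_i)$, where $P$ is the polynomial of degree at most $s$ with
$P(0)=0$ and $P(c_i)=Z_i$.

For a scalar polynomial of degree at most $2s$, the integral minus the
quadrature sum is a positive multiple of the coefficient of $t^{2s}$. Let $P$
be any $\h$-valued polynomial of degree at most $s$. That coefficient is
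nonpositive for $(2-t)\ip{P'}{P}$ and nonnegative for $\|P\|^2$. Integrating by
parts, we find
\begin{equation}\label{eq:gausscoer}
\sum_id_i\ip{P'(c_i)}{P(c_i)}\ge\int_0^1(2-t)\ip{P'}{P}\,dt
\ge\frac12\sum_ib_i\|P(c_i)\|^2-\|P(0)\|^2 .
\end{equation}
For $P(0)=0$ this is (A2), because $b_i\le d_i\le2b_i$. Next choose $P$ with
$P(0)=y-u_0$ and $P'(c_i)=-\tau V_i$, so that $P(c_i)=U_i-u_0$. By
\eqref{eq:mono0} and \eqref{eq:gausscoer},
\[
\tfrac12\|U-u_0\one\|_b^2\le\|y-u_0\|^2+2\tau\|v_0\|\,\|U-u_0\one\|_b .
\]
This implies \eqref{eq:stage} with $\Gamma=4$.

For the last bound we use $L_j(0)^2=2j+1$ and
$\int_0^1(L_j')^2=2j(j+1)(2j+1)$. Summing over $j<s$ gives $s^2$ and
$s^2(s^2-1)$, respectively. By the Cauchy--Schwarz inequality,
$\|P_Z(0)\|\le s\|Z\|_b$ and $\|P_Z'\|_{L^2}\le s^2\|Z\|_b$. The polynomial
that defines $a^{-1}Z$ is $P=P_Z-P_Z(0)L_s/L_s(0)$. Hence
\[
\|a^{-1}Z\|_b=\|P'\|_{L^2}\le\big(s^2+s\sqrt{2s(s+1)}\big)\|Z\|_b
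\le3s^2\|Z\|_b .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:gauss}
There is an absolute constant $C$ such that, under the standing assumptions and
for all $s,n\ge1$, the Gauss method with $s$ stages satisfies
\[
\max_{0\le k\le n}\|u_k-u(k\tau)\|\le C\,\tau\,n^{1/(2s+1)}\|v_0\| .
\]
In particular, the error is at most $C\sqrt e\,\tau\|v_0\|$ when $s\ge\ln n$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:gauss}, all Taylor coefficients of $\varphi_i$ and $r$
have modulus at most one, and $\id-za$ is invertible for $|z|<1$. The
coefficients of $r$ agree with those of $e^z$ up to degree $2s$. For
$|z|\le1/2$ we obtain $|\varphi_i(z)-1|\le2|z|$ and
$|\varrho(z)-1|\le7|z|^{2s+1}$. Moreover, $\psi=0$. Thus
$\delta=(\gamma/14)\,n^{-1/(2s+1)}$ is feasible, and
Theorem~\ref{thm:compare} applies with $\Gamma=4$.
\end{proof}

\subsection{Solving the stage equations}

The stages of a Gauss method are coupled, and we still have to compute them
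from ordinary resolvents. In view of \eqref{eq:pd}, we let $M=M_0+B$, where
$M_0$ is maximal monotone and $B:\h\to\h$ is monotone and $L$-Lipschitz. The
general case is $B=0$ and $L=0$. For $n\ge3$ we set
\[
s=\lceil\ln n\rceil,\qquad\Lambda=5s^2+\tau L,\qquad\beta=\frac1{2\Lambda},
\qquad j_0=\big\lceil16\Lambda\ln(66s^2n^2)\big\rceil .
\]
We take $a,b$ from the Gauss method and write
$\mathcal B_y(Z)=a^{-1}(Z-y\one)+\tau BZ$. The inner loop of the following
scheme is Tseng's forward-backward-forward method \cite{Ts}.
\begin{equation}\label{eq:alg}
\begin{array}{ll}
\text{Init.:}&\text{Set }\hat u_0:=u_0.\\[2pt]
\text{For }0\le k<n:&\text{Set }y:=\hat u_k\text{ and }Z:=y\one.\\
&\text{Repeat }j_0\text{ times:}\\
&\qquad\tilde Z:=J_{\beta\tau M_0}\big(Z-\beta\mathcal B_y(Z)\big),\\
&\qquad Z:=\tilde Z+\beta\big(\mathcal B_y(Z)-\mathcal B_y(\tilde Z)\big).\\
&\text{Set }\hat u_{k+1}:=y+\sum_ib_i\big(a^{-1}(Z-y\one)\big)_i .
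\end{array}
\end{equation}

\begin{theorem}\label{thm:alg}
Let $M=M_0+B$ be as above, and let the standing assumptions hold. For $n\ge3$,
the scheme \eqref{eq:alg} evaluates $J_{\beta\tau M_0}$ and $B$ at
$O(n\ln^4n+LT\ln^2n)$ points of $\h$, and
\[
\max_{0\le k\le n}\|\hat u_k-u(k\tau)\|\le C\,\frac{T\|v_0\|}{n}.
\]
All constants are absolute.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:gauss}, the operator $\mathcal B_y$ is
$\frac14$-strongly monotone and $\Lambda$-Lipschitz on $(\h^s,\|\cdot\|_d)$.
The exact stage vector $U$ is the zero of $\tau M_0+\mathcal B_y$. If $Z^+$
denotes the result of one inner iteration, then
$(Z-Z^+)/\beta\in(\tau M_0+\mathcal B_y)(\tilde Z)$ and
$\|Z^+-\tilde Z\|_d\le\frac12\|Z-\tilde Z\|_d$. Consequently,
\begin{align*}
\|Z^+-U\|_d^2
&=\|Z-U\|_d^2-\|Z-\tilde Z\|_d^2+\|Z^+-\tilde Z\|_d^2
-2\ip{Z-Z^+}{\tilde Z-U}_d\\
&\le\|Z-U\|_d^2-\frac34\|Z-\tilde Z\|_d^2-\frac1{4\Lambda}\|\tilde Z-U\|_d^2
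\le\Big(1-\frac1{8\Lambda}\Big)\|Z-U\|_d^2 .
\end{align*}
By \eqref{eq:stage}, the initial distance satisfies
$\|y\one-U\|_d\le5\sqrt2\,(\|y-u_0\|+\tau\|v_0\|)$. The last line of
\eqref{eq:alg} would return $R(y)$ if $Z$ were equal to $U$. Using
$\|a^{-1}(Z-U)\|_b\le3s^2\|Z-U\|_d$, we get
\begin{equation}\label{eq:local}
\|\hat u_{k+1}-R(\hat u_k)\|
\le22s^2e^{-j_0/(16\Lambda)}\big(\|\hat u_k-u_0\|+\tau\|v_0\|\big)
\le\frac{\|\hat u_k-u_0\|+\tau\|v_0\|}{3n^2}.
\end{equation}

We show by induction that $\|\hat u_k-u_k\|\le k\tau\|v_0\|/n$. If this holds
for some $k<n$, then Proposition~\ref{prop:basic} gives
\[
\|\hat u_k-u_0\|+\tau\|v_0\|\le(3k+2)\tau\|v_0\|\le3n\tau\|v_0\| .
\]
So \eqref{eq:local} is at most $\tau\|v_0\|/n$, and the claim for $k+1$ follows
because $R$ is nonexpansive. Theorem~\ref{thm:gauss} now yields the error
bound. Each inner iteration uses $s$ resolvents and $2s$ values of $B$, and
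$nsj_0=O(n\ln^4n+LT\ln^2n)$.
\end{proof}

By \eqref{eq:flow}, the piecewise constant interpolant of the points $\hat u_k$
has an error of the same order on all of $[0,T]$.

\begin{remark}
For the primal-dual operator \eqref{eq:pd}, a resolvent of $M_0$ requires one
proximal point of $f$ and, by Moreau's identity, one of $g$. Taking $n$ of
order $1/\epsilon$ gives the complexity stated in the introduction. The gain
over the implicit Euler scheme appears when $\|A\|T$ is large. The rotation in
the proof of Theorem~\ref{thm:rk} is the primal-dual operator for $f=0$,
$g=\iota_{\{0\}}$ and $A=\nu$. For $q=1$ it shows that, when $\|A\|T$ is of
order $1/\epsilon$, the Euler scheme can need a number of steps of order
$\epsilon^{-2}$. In this regime \eqref{eq:alg} needs
$O(\epsilon^{-1}\ln^4(1/\epsilon))$ evaluations.
\end{remark}

\subsection{A lower bound for all algorithms}

We now let $M=\partial F$. A \emph{query} is a pair
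$(\lambda,z)\in(0,\infty)\times\h$. Its answer consists of
$J_{\lambda\partial F}(z)$ and the value of $F$ at that point. An algorithm
knows $u_0$, $v_0$ and $T$. It may choose its queries and its output
arbitrarily in terms of earlier answers and a random seed. Hiding directions
from an algorithm is a standard device in oracle complexity
\cite{NY,WS}. Here the hidden directions belong to small obstacles, each of
which deflects the flow.

\begin{theorem}\label{thm:lower}
For every $N\ge1$ there is a dimension $d_N=O(N^6)$ with the following
property. Let $T,V>0$, and consider a deterministic or randomized algorithm
that makes at most $N$ queries in $\R^{d_N}$. Then there are a proper, convex
and lower semicontinuous function $F$ with bounded domain, and a point $u_0$
with $\partial F(u_0)=\{v_0\}$ and $\|v_0\|=V$, for which the output $\hat u$
satisfies
\[
\|\hat u-u(T)\|\ge\frac{TV}{200N}
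\]
with probability at least $3/4$.
\end{theorem}

\begin{proof}
Replacing $F$ by $TV^2F(\cdot/(TV))$ reduces the assertion to $T=V=1$.

\emph{Step 1: the functions.} Let $D$ be an integer to be chosen, and write the
points of $\R\times(\R^D)^{2N}$ as $z=(\sigma,y_1,\dots,y_{2N})$. Choose
$\pi_1,\dots,\pi_{2N}$ independently and uniformly from $\{1,\dots,D\}$. Let
$\eta_i=\eta_i(z)$ be the entry of the block $y_i$ in position $\pi_i$. Put
\[
\vartheta=\frac1{16N},\qquad\sigma_i=\frac12+(4i-2)\vartheta,\qquad
I_i=(\sigma_i-2\vartheta,\sigma_i+2\vartheta).
\]
The intervals $I_i$ are disjoint subsets of $(\frac12,1)$. The functions
\[
\ell_i(z)=\frac{\sigma^2}2-\frac{(\sigma-\sigma_i)^2}2+\vartheta^2
-\sqrt\vartheta\,\eta_i
\]
are affine, and they satisfy
\begin{equation}\label{eq:support}
\eta_i\ge-\tfrac12\vartheta^{3/2}\ \text{ and }\ \ell_i(z)\ge\tfrac12\sigma^2
\quad\Longrightarrow\quad\sigma\in I_i .
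\end{equation}
Let $K$ be the closed ball of radius $2$ about the origin. For
$S\subseteq\{1,\dots,2N\}$ define
\[
F_S(z)=\max\Big\{\frac{\sigma^2}2,\ \max_{i\in S}\ell_i(z)\Big\}+\iota_K(z).
\]
We take $F=F_{\{1,\dots,2N\}}$ and $u_0=(1,0)$. By \eqref{eq:support},
$\partial F(u_0)=\{(1,0)\}$.

\emph{Step 2: the trajectory.} Consider first the flow without the term
$\iota_K$. Almost everywhere, $-u'$ is a convex combination of the gradients of
the pieces that attain the maximum. Thus each $\eta_i$ is nondecreasing, and
the other entries of the blocks remain zero. The entry $\eta_i$ grows only
where $\ell_i\ge\sigma^2/2$, so that $0\le\eta_i\le\vartheta^{3/2}$. While
$\sigma\in[\frac12,1]$ we have $-1\le\sigma'\le-\frac12$, and afterwards
$\sigma'=-\sigma$. The trajectory therefore stays in the interior of $K$, and
it is also the flow of $F$.

Before time $1$, the coordinate $\sigma$ crosses each interval
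$[\sigma_i-\vartheta,\sigma_i+\vartheta]$, which takes time at least
$2\vartheta$. Suppose that $\eta_i<\vartheta^{3/2}/2$ throughout this crossing.
Then $\ell_i>\sigma^2/2$, and by \eqref{eq:support} the piece $\ell_i$ alone
attains the maximum. Hence $\eta_i'=\sqrt\vartheta$, and $\eta_i$ grows by at
least $2\vartheta^{3/2}$, a contradiction. We conclude that the $i$th block of
$u(1)$ is $\bar\eta_ie_{\pi_i}$, where $\bar\eta_i\ge\vartheta^{3/2}/2$ does
not depend on $\pi$.

\emph{Step 3: a query discloses at most one direction.} Let
$\xi=\vartheta^{3/2}/4$. Given a query $(\lambda,z)$, call block $i$
\emph{safe} if $|\eta_i(z)|\le\xi\|y_i^-\|$, where $y_i^-$ is $y_i$ without the
entry $\pi_i$. For fixed $y_i$, at most $1+\xi^{-2}$ values of $\pi_i$ make the
block unsafe.

Write $z^S=J_{\lambda\partial F_S}(z)$. By the optimality condition, the $i$th
block of $z^S$ has the form $(y_i+t_1e_{\pi_i})/(1+t_2)$ with $t_1,t_2\ge0$.
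Since $z^S\in K$, we have $\|y_i^-\|/(1+t_2)\le2$. Thus
\begin{equation}\label{eq:safe}
\eta_i(z^S)\ge-2\xi=-\tfrac12\vartheta^{3/2}
\qquad\text{for every }S\text{ and every safe block }i .
\end{equation}

Define a modified oracle that keeps a set $S$ of disclosed indices, initially
empty. On a query it computes $z^S$. If the first coordinate of $z^S$ lies in
some $I_i$, it puts $S'=S\cup\{i\}$, and otherwise it puts $S'=S$. It returns
$z^{S'}$ and $F_{S'}(z^{S'})$, and then replaces $S$ by $S'$.

We claim that this is the correct answer for $F$ whenever all blocks outside
$S$ are safe. First, the first coordinate of $z^{S'}$ lies in no $I_j$ with
$j\notin S'$. If $z^{S'}=z^S$, this holds by construction. Otherwise
$S'=S\cup\{i\}$ with $i\notin S$. Then $\ell_i$ attains the maximum at
$z^{S'}$, since otherwise $F_{S'}=F_S$ near that point and convexity would give
$z^{S'}=z^S$. By \eqref{eq:support} and \eqref{eq:safe}, the first coordinate
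of $z^{S'}$ lies in $I_i$, as required. The same two relations now give
$\ell_j(z^{S'})<F_{S'}(z^{S'})$ for $j\notin S'$. So
$F(z^{S'})=F_{S'}(z^{S'})$. Since $F\ge F_{S'}$ everywhere, $z^{S'}$ is also
the proximal point for $F$. This proves the claim.

\emph{Step 4: the error.} Run the algorithm with the modified oracle. Its
queries, its output and the choice of each new index depend only on the seed
and on the entries of $\pi$ already disclosed. Conditionally on this
information, the other entries are independent and uniform. Thus, except with
probability $2N^2(1+\xi^{-2})/D$, all undisclosed blocks are safe at all
queries. In that case the run coincides with the run on $F$.

At the end, at least $N$ blocks are undisclosed. A given vector of $\R^D$ is at
distance less than $\bar\eta_i/\sqrt2$ from at most one of the points
$\bar\eta_ie_1,\dots,\bar\eta_ie_D$. Hence, except with a further probability
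$2N/D$,
\[
\|\hat u-u(1)\|^2\ge N\cdot\frac{\vartheta^3}8=\frac1{32768N^2}
\ge\frac1{(200N)^2}.
\]
For a suitable $D=O(N^5)$, the two exceptional probabilities add up to at most
$1/4$. By averaging, some fixed $\pi$ has the required property.
\end{proof}

This lower bound also applies to primal-dual flows of $(P)$. Indeed, take
$f=F$, $A=0$, $g=\frac12\|\cdot\|^2$ and the dual starting point $0$. Here $f$
has a bounded domain and $g$ is strongly convex, as assumed in \cite{BH}.

Let $\mathcal E_N$ be the minimax expected error at time $T$, in the unit
$T\|v_0\|$, of algorithms that evaluate at most $N$ resolvents. The worst case
is taken over all Hilbert spaces, all maximal monotone operators, and all
$v_0\in Mu_0$ with $v_0\neq0$.

\begin{corollary}\label{cor:minimax}
There are absolute constants $c,C>0$ such that
\[
\frac cN\le\mathcal E_N\le\frac{C\ln^4N}N\qquad\forall N\ge2 .
\]
For the subclass of subdifferentials, the minimax error is of exact order
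$1/N$ and is attained, up to a constant, by the implicit Euler scheme.
\end{corollary}

\begin{proof}
Both lower bounds follow from Theorem~\ref{thm:lower}. For the upper bound on
$\mathcal E_N$, use Theorem~\ref{thm:alg} with $B=0$ and $n$ a small multiple
of $N/\ln^4N$. For bounded $N$ it suffices to return $u_0$. For
subdifferentials, the implicit Euler scheme satisfies
$\|u_n-u(T)\|\le C\tau\|v_0\|$ by \cite{Ru,NSV}.
\end{proof}

\section{Two examples}\label{sec:examples}

\subsection{The primal-dual flow of an $l_1$ regularization problem}

Consider the first deblurring problem of \cite{BH}. There
$f=\lambda\|\cdot\|_1+\iota_K$ for a cube $K$ in the nonnegative orthant with a
vertex at the origin, and $g=\|\cdot-\,y^{\rm obs}\|^2$ for the observed image
$y^{\rm obs}$. The primal-dual flow is
\[
x'\in A^*p-\partial f(x),\qquad p'=y^{\rm obs}-Ax-\tfrac12p .
\]
The velocity can jump when a pixel reaches the boundary of its range. With
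$\mathcal P_K$ the projection onto $K$, the resolvent needed in \eqref{eq:alg}
is explicit:
\[
J_{\sigma M_0}(x,p)=\Big(\mathcal P_K(x-\sigma\lambda\one),\
\frac{p+\sigma y^{\rm obs}}{1+\sigma/2}\Big).
\]
Starting at the origin, we may take $v_0=(0,-y^{\rm obs})$. By
Theorem~\ref{thm:alg}, the whole family of reconstructions $x(t)$,
$0\le t\le T$, is obtained to accuracy $CT\|y^{\rm obs}\|/n$ with
$O(n\ln^4n+\|A\|T\ln^2n)$ projections and applications of $A$ and $A^*$. The
constants depend neither on the number of pixels nor on the number of jumps.

\subsection{A wave equation with dry friction}

Let $\Omega$ be a bounded domain with smooth boundary, and consider
\[
\partial_t^2z-\Delta z+\operatorname{sign}(\partial_tz)\ni0\ \text{ in }\Omega,
\qquad z=0\ \text{ on }\partial\Omega .
\]
This is problem $(E)$ in the energy space $H^1_0(\Omega)\times L^2(\Omega)$,
with
\[
M(z,v)=\big(-v,\,-\Delta z+\operatorname{sign}v\big),\qquad
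\dom M=(H^2\cap H^1_0)\times H^1_0 .
\]
The operator is unbounded and multivalued, and it is not a subdifferential. It
is maximal monotone, with $J_{\sigma M}(\bar z,\bar v)=(\bar z+\sigma v,v)$,
where $v$ solves a problem of type $(P)$:
\[
\min_{v\in H^1_0}\Big\{\tfrac12\|v-\bar v\|_{L^2}^2+\sigma\|v\|_{L^1}
+\tfrac12\|\nabla(\bar z+\sigma v)\|_{L^2}^2\Big\}.
\]
Let the initial data lie in $\dom M$, and suppose that $N$ such problems are
solved. In the energy norm, the Crandall--Liggett bound for the implicit Euler
scheme is $O(N^{-1/2})$. Our bounds are $O(N^{-2/3})$ for the midpoint rule
\eqref{eq:midpoint}, $O(N^{-3/4})$ for the two-stage method of
Remark~\ref{rem:methods}, and $O(N^{-1}\ln^4N)$ for \eqref{eq:alg}. None of
them requires information about the set where the velocity vanishes.

\section{Conclusions}

For maximal monotone flows in Hilbert spaces that start in the domain of the
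operator, admissible Runge--Kutta methods converge with the same worst-case
order as for linear operators. The best dimension-free error attainable with
$N$ resolvents is $N^{-1}$ up to a factor $\ln^4N$, and it is of exact order
$N^{-1}$ for subdifferentials. In particular, iterated double smoothing admits
a nearly quadratic acceleration as an approximation of the primal-dual flow.
We have not optimized the constants, and we do not know whether a logarithmic
factor is necessary for general monotone operators. The proof uses the inner
product in \eqref{eq:energy}, so the corresponding question for accretive
operators in Banach spaces remains open here.

\end{document}
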